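# One-Round Parallel SGD for Linear Prediction: Minimax Rates up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k$ machines each hold $T$ i.i.d. examples and send one message to a reducer, which holds $n_0\ge0$ examples of its own. We determine, up to logarithmic factors, the best dimension-free guarantee for learning a linear predictor in this way. Features lie in the unit ball, and the loss is convex, 1-Lipschitz and $H$-smooth. Let each message have the size of $s$ vectors, and put $M=n_0+ks$ and $N=n_0+kT$. With regularization $\lambda\le H$ and $\kappa=H/\lambda$, the optimal worst-case excess cost is
$$\frac1\lambda\left(\frac1N+\frac1{T+M\max(1,T/\kappa)}\right).$$
Without regularization, for $H=1$ and competitors in the unit ball, it is $N^{-1/2}+(T+M\sqrt T)^{-1/2}$.

The upper bounds are attained by parallel stochastic gradient descent with a new reduce step that runs in linear time. The lower bounds hold for every protocol, with the Huber loss in a suitable dimension. As one consequence, consider the unregularized problem when the reducer holds one machine's share of the data and each message is two vectors. The centralized rate is then attainable with $N^{1/3}$ machines, and unattainable with $N^a$ machines for $1/3<a<1$.

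## 1 Introduction

Training sets are often spread over many machines, and synchronizing the machines can cost more than the computation itself. The cheapest pattern of communication is a single round: every machine works alone and then sends one short message.

Zinkevich, Weimer, Smola and Li [1] proposed such a method for regularized linear prediction with a smooth loss. Each machine runs stochastic gradient descent (SGD) with learning rate $\eta$, and the results are averaged. Their bound has terms that decay with $k$ and a term $2\eta G^2$ that does not, where $G$ bounds the gradient of the loss. It also needs $T$ to be of order at least $1/(\eta\lambda)$. The guarantee is therefore no better in order than $G^2/(\lambda T)$, which one machine achieves. This leaves open how much $k$ machines can gain in one round. Later work has approached the question in three ways.

**Sharper analyses of averaging.** Averaging gives a speedup under additional regularity of the Hessian [2, 3]. These results do not give a guarantee that is uniform over losses with only a Lipschitz derivative, such as the Huber loss. Averaging local minimizers can fail to improve on one machine when $\lambda\lesssim T^{-1/2}$ [4]. Data at the reducer have been used to choose the averaging weights [5, 6].

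**More rounds.** Approximate Newton and variance reduction methods [4, 7, 8] collect gradients at a common, already accurate point. Agreeing on that point takes an additional exchange.

**Lower bounds.** For several parametric models in dimension $d$, about $d$ bits per machine are necessary [9], a budget that we grant. Arjevani and Shamir [10] show that one round can require $d^2$ bits for related quadratics, and point out that their bounds do not cover randomly partitioned data. Salehkaleybar, Sharifnassab and Golestani [11] treat i.i.d. data and arbitrary convex functions in fixed dimension, but their hard instances are not linear predictors. Dagan and Feldman [12] treat linear predictors when each party holds one example. Woodworth et al. [13] settle an oracle model in which each stochastic gradient is evaluated at a single point.

In this paper we settle the one-round question for linear prediction, up to logarithmic factors. Table 1 expresses the answer as an effective sample size, the number of examples with which sequential SGD has the same guarantee. The quantity $M=n_0+ks$ is the number of raw examples that the reducer could collect.

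| Problem | One machine | Best one-round protocol |
|---|---|---|
| Regularized, $\kappa\le T$ | $T$ | $\min(N,\ T+MT/\kappa)$ |
| Regularized, $\kappa\ge T$ or nonsmooth | $T$ | $\min(N,\ T+M)$ |
| Unit ball, $H=1$ | $T$ | $\min(N,\ T+M\sqrt T)$ |

*Table 1: Effective sample sizes, up to logarithmic factors, in the worst case over the dimension, the loss and the distribution.*

Our algorithm uses the control variate of SVRG [14] and its streaming form [15]. As in SAGA [16], the reference gradients are taken at different points. Each machine can then choose its own point, which removes the additional exchange.

Our lower bound shows that a few reruns of each machine suffice to simulate the protocol on many distributions at once. Reusing a few messages to answer many queries is an idea from simultaneous communication complexity [17]. Simulation by rejection sampling is familiar from local privacy [18]. Hiding structure below one machine's resolution also underlies [11], and encoding data in the high Fourier modes of a ridge function appears in sketching lower bounds [19].

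## 2 Formalism

Examples $(x,y)$ are drawn independently from a distribution $P$, with $x\in\mathbb R^d$ and $\|x\|\le1$. Sampling uniformly from a training set, as in [1], is a special case. The loss $L(y,\hat y)$ is convex and 1-Lipschitz in $\hat y$, and its derivative is $H$-Lipschitz. The value $H=\infty$ means that no smoothness is assumed. Define
$$c_{x,y}(w)=\frac\lambda2\|w\|^2+L(y,w\cdot x),\qquad c(w)=\mathbf E[c_{x,y}(w)],\tag{1}$$
and assume that $c$ is finite. We study two problems.

- In the **regularized problem**, $0<\lambda\le H$ and $\kappa=H/\lambda$. We let $\mathcal W$ be the ball of radius $1/\lambda$, which contains the global minimizer of $c$.
- In the **bounded problem**, $\lambda=0$, $H=1$, and $\mathcal W$ is the unit ball.

Let $w^*$ minimize $c$ on $\mathcal W$. The excess cost of $w$ is $\Delta(w)=c(w)-c(w^*)$.

In a **one-round protocol**, each of $k$ machines sees $T\ge3$ examples and sends one message. The reducer sees the messages and $n_0\ge0$ further examples, and outputs any $\hat w\in\mathbb R^d$. Shared randomness and unlimited computation are allowed. The method of [1] has $n_0=0$. If the reducer is one more machine with its own share of the data, then $n_0=T$.

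Message size is measured by an integer $s$, and throughout
$$N=n_0+kT,\qquad M=n_0+ks.$$
The symbols $C$ and $c_0$ denote positive absolute constants whose values may change from line to line.

### 2.1 Parallel SGD with a Correcting Reducer

We use the standard guarantees for one machine.

**Fact 1** ([20]; [21, Theorem 14.8]) *Projected SGD on $t$ examples, with suitable learning rates and iterate averaging, returns $v\in\mathcal W$ with $\mathbf E\Delta(v)\le 8/(\lambda t)$ in the regularized problem and $\mathbf E\Delta(v)\le1/\sqrt t$ in the bounded problem. Smoothness is not needed.*

> **Algorithm 1** Map, on machine $j$, for $0\le s\le\lfloor T/3\rfloor$
>
> 1. Form three disjoint groups of $\lfloor T/3\rfloor$ examples.
> 2. Run SGD on the first group to obtain $v_j$.
> 3. Let $g_j$ be the average of $\nabla c_{x,y}(v_j)$ over the second group.
> 4. Send $v_j$, $g_j$ and $s$ examples from the third group.

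> **Algorithm 2** Reduce, with rates $\eta_t$ and weights $a_t$
>
> 1. Set $w_0=\frac1k\sum_jv_j$ and $\bar g=\frac1k\sum_jg_j$.
> 2. For $t=0,\dots,M-1$, take the next available example $(x,y)$, draw $j$ uniformly from $\{1,\dots,k\}$, and set
> $$w_{t+1}=\Pi_{\mathcal W}\big(w_t-\eta_t[\nabla c_{x,y}(w_t)-\nabla c_{x,y}(v_j)+\bar g]\big).$$
> 3. Return $\hat w=\sum_ta_tw_{t+1}/\sum_ta_t$.

Here $\Pi_{\mathcal W}$ is Euclidean projection. Each machine takes $O(Td)$ time and the reducer takes $O((k+M)d)$ time. The reducer starts from the parameter average and then corrects it. Define
$$\bar\Delta=\frac1k\sum_j\Delta(v_j),\qquad e=\bar g-\frac1k\sum_j\nabla c(v_j).$$

**Lemma 2** *Condition on all $v_j$ and $g_j$, and let $M\ge1$ and $H<\infty$. In the regularized problem, the choices $\eta_t=2/(\lambda(t+64\kappa))$ and $a_t=t+64\kappa-1$ give*
$$\mathbf E\Delta(\hat w)\le\frac{640\kappa}{M}\bar\Delta+\frac{8\|e\|^2}\lambda.\tag{2}$$
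*In the bounded problem, a constant rate $\eta\le1/16$ and equal weights give*
$$\mathbf E\Delta(\hat w)\le\frac3{\eta M}+\Big(6\eta+\frac1M\Big)\bar\Delta+3\|e\|.\tag{3}$$

The error $e$ shrinks with the data of all the machines. The error $\bar\Delta$ of the individual machines enters only after multiplication by a small factor.

**Theorem 3** *For every $d$ and $s\ge0$ there is a one-round protocol, in which each machine sends at most two vectors and $s$ examples, such that for every $P$*
$$\mathbf E\Delta(\hat w)\le\frac C\lambda\left(\frac1N+\frac1{T+M\max(1,T/\kappa)}\right)\tag{4}$$
*in the regularized problem, and*
$$\mathbf E\Delta(\hat w)\le C\left(\frac1{\sqrt N}+\frac1{\sqrt{T+M\sqrt T}}\right)\tag{5}$$
*in the bounded problem. For binary labels, or for the Huber loss defined below, $O((s+1)d\log N)$ bits per message suffice.*

Both results are proved in Appendix A.

### 2.2 Limits of One-Round Protocols

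The Huber loss is $L(y,\hat y)=\ell_H(\hat y-y)$, where
$$\ell_H(r)=\begin{cases}Hr^2/2,&|r|\le1/H,\\ |r|-1/(2H),&|r|>1/H,\end{cases}\qquad \ell_\infty(r)=|r|.$$
In this subsection $s\ge1$, and each message is an arbitrary string of $sd$ bits. Put $\Gamma=\ln(M+T)$.

**Theorem 4** *Consider the regularized problem with the Huber loss, for any $H\in[\lambda,\infty]$ and any $d\ge C\Gamma^3\min(\kappa,T)$. For every one-round protocol there is a finitely supported $P$, with $|y|\le2/\lambda$, such that*
$$\mathbf E\Delta(\hat w)\ge\frac{c_0}\lambda\left(\frac1N+\frac{\Gamma^{-10}}{T+M\max(1,T/\kappa)}\right).\tag{6}$$

**Theorem 5** *Consider the bounded problem with the loss $\ell_1$. There is a dimension $d\le C\Gamma^6(T+M\sqrt T)^{1/2}$ in which, for every one-round protocol, some finitely supported $P$ with $|y|\le2$ has*
$$\mathbf E\Delta(\hat w)\ge c_0\left(\frac1{\sqrt N}+\frac{\Gamma^{-6}}{\sqrt{T+M\sqrt T}}\right).\tag{7}$$

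The same construction applies to support vector machines.

**Theorem 6** *Consider the regularized problem with labels in $\{-1,1\}$, the hinge loss $\max(0,1-y\hat y)$, and $\lambda\le1/100$. For all sufficiently large $d$ and every one-round protocol, some $P$ has*
$$\mathbf E\Delta(\hat w)\ge\frac{c_0}{\ln^5(M+T+1/\lambda)}\cdot\frac1{\lambda(T+M)+\sqrt T}.\tag{8}$$

The proofs are in Appendices B to F. A hard distribution contains a table of $n$ random vectors and a key $u$ of $\log_2n$ bits. Its minimizer encodes the $u$-th Hadamard coefficient of the table. The key perturbs the distribution so little that one machine cannot detect it. For this reason, $O(\log n)$ reruns of each machine can simulate the protocol for every key. If the protocol were accurate, those messages would reveal a constant fraction of the information in the table, and they are too short to do so.

### 2.3 Discussion of the Bounds

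**Corollary 7** *Consider the bounded problem with $n_0=T$ and $k=\Theta(N^a)$, for a fixed $a\in(0,1)$. If $a\le1/3$, two vectors per machine give excess cost $O(N^{-1/2})$. If $a>1/3$, protocols with $d\cdot\mathrm{polylog}(N)$ bits per machine have worst-case excess cost $\Omega(N^{-1/2+b})$ for some $b>0$.*

**Proof** Here $T=\Theta(N^{1-a})$. If $a\le1/3$, then $M\sqrt T\ge T^{3/2}=\Omega(N)$, and (5) applies with $s=0$. Otherwise $T+M\sqrt T$ is at most $\mathrm{polylog}(N)\,(N^{3(1-a)/2}+N^{(1+a)/2})$. Both exponents are below 1, and (7) applies. ∎

Three further consequences hold up to logarithmic factors.

- In the regularized problem with $n_0=0$ and a constant number of vectors per machine, the best worst-case speedup over one machine is $1+k/\min(\kappa,T)$. No way of merging the messages helps until $k$ exceeds $\min(\kappa,T)$.
- With $n_0=T$, two vectors per machine give a linear speedup in the regularized problem while $k\le T/\kappa$. No raw example needs to be sent.
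- For support vector machines with $T^{-1/2}\le\lambda\le1/100$ and $s\le T$, it is optimal either to use one machine or to send raw examples.

## 3 Conclusion

For linear prediction in one round, the worst-case value of a message is proportional to the number of raw examples it could carry, until the centralized rate is reached. Smoothness sets the factor: $\max(1,T/\kappa)$ with regularization, and $\sqrt T$ on the unit ball.

The powers of the logarithm in our lower bounds are not optimized. The lower bounds also use a corner in the loss or in its derivative. They do not determine the rates for particular smoother losses, such as the logistic loss, which may be better than (4) and (5).

## A Proofs of Lemma 2 and Theorem 3: Correcting the Average

**Proof of Lemma 2** Put $\Lambda=H+\lambda$. In both problems $4\eta_t\Lambda\le1/4$. Each $c_{x,y}$ is convex and $\Lambda$-smooth. For $w\in\mathcal W$, co-coercivity and the optimality of $w^*$ therefore give
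$$\mathbf E\|\nabla c_{x,y}(w)-\nabla c_{x,y}(w^*)\|^2\le2\Lambda\big(\Delta(w)-\nabla c(w^*)\cdot(w-w^*)\big)\le2\Lambda\Delta(w).$$

The reducer's examples are independent of the $v_j$ and $g_j$. Its update direction is thus $g=\nabla c(w_t)+e+\xi$, where, given the past,
$$\mathbf E\xi=0,\qquad\mathbf E\|\xi\|^2\le\mathbf E\|\nabla c_{x,y}(w_t)-\nabla c_{x,y}(v_j)\|^2\le4\Lambda(\Delta(w_t)+\bar\Delta).\tag{9}$$

Write $w=w_t$, $w'=w_{t+1}$ and $\eta=\eta_t$. The projection satisfies
$$g\cdot(w'-w^*)\le\frac{\|w-w^*\|^2-\|w'-w^*\|^2-\|w'-w\|^2}{2\eta}.$$
Smoothness and $\lambda$-strong convexity give
$$\Delta(w')\le\nabla c(w)\cdot(w'-w^*)-\frac\lambda2\|w-w^*\|^2+\frac\Lambda2\|w'-w\|^2.$$
Also $-\xi\cdot(w'-w)\le\eta\|\xi\|^2+\|w'-w\|^2/(4\eta)$. When we combine these three inequalities, the coefficient of $\|w'-w\|^2$ is negative.

Let $\Delta_t=\mathbf E\Delta(w_t)$ and $r_t=\mathbf E\|w_t-w^*\|^2$. Using (9),
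$$\Delta_{t+1}\le\frac{(1-\eta_t\lambda)r_t-r_{t+1}}{2\eta_t}+\frac{\Delta_t}4+4\eta_t\Lambda\bar\Delta+\|e\|\sqrt{r_{t+1}}.\tag{10}$$
By convexity, $\Delta_0\le\bar\Delta$.

*Regularized problem.* Put $t_0=64\kappa$. Since $\lambda r_t/2\le\Delta_t$, the last term of (10) is at most $\Delta_{t+1}/4+2\|e\|^2/\lambda$. Multiplying (10) by $a_t=t+t_0-1$ gives
$$\frac34a_t\Delta_{t+1}\le\frac\lambda4(a_{t-1}a_tr_t-a_ta_{t+1}r_{t+1})+\frac14a_t\Delta_t+16\kappa\bar\Delta+\frac{2a_t\|e\|^2}\lambda.$$
Sum over $t<M$ and use $a_t\le2a_{t-1}$. With $S=\sum_ta_t\ge M(M+t_0)/2$, we obtain
$$\frac14\sum_ta_t\Delta_{t+1}\le t_0^2\bar\Delta+16\kappa M\bar\Delta+\frac{2S\|e\|^2}\lambda.$$
Dividing by $S/4$ and applying Jensen's inequality yields (2).

*Bounded problem.* Here $r_t\le4$ and $\Lambda=1$. Summing (10) gives
$$\frac34\sum_t\Delta_{t+1}\le\frac2\eta+\frac{\bar\Delta}4+4\eta M\bar\Delta+2M\|e\|,$$
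which yields (3). ∎

**Proof of Theorem 3** If $s>\lfloor T/3\rfloor$ or $n_0\ge kT$, the reducer can collect at least $N/5$ examples, and Fact 1 suffices. Otherwise $kT\ge N/2$, and we use Algorithm 1.

Given the $v_j$, the errors of the $g_j$ are independent and centered. Hence $\mathbf E\|e\|^2\le5/(kT)$. Fact 1 bounds $\mathbf E\bar\Delta$ by $40/(\lambda T)$ in the regularized problem and by $\sqrt{5/T}$ in the bounded problem.

In the regularized problem the reducer has three options.

1. Returning $v_1$ gives $C/(\lambda T)$.
2. Running SGD on its $M$ examples gives $C/(\lambda M)$.
3. If $H<\infty$, Algorithm 2 gives $C\kappa/(\lambda TM)+C/(\lambda N)$.

The best of these bounds is determined by the parameters, and it implies (4).

In the bounded problem, the reducer returns $v_1$ if $M<\sqrt T$. Otherwise it runs Algorithm 2 with $\eta=\min(1/16,T^{1/4}M^{-1/2})$. By (3), the excess cost is at most $C(M^{-1}+T^{-1/4}M^{-1/2}+N^{-1/2})$. The first term is at most the second, which proves (5).

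It remains to count bits. Let $D$ be the radius of $\mathcal W$. A ball in $\mathbb R^d$ has a net of relative accuracy $N^{-2}$ whose points take $O(d\log N)$ bits to specify. Round every feature vector to such a net at the outset. Clip Huber labels to $[-2D,2D]$, which changes $c$ on $\mathcal W$ by a constant because $1/H\le D$, and round them to accuracy $D/N^2$. These roundings change $c$ on $\mathcal W$ by at most $2D/N^2$.

Rounding $v_j$ before computing $g_j$ adds at most $2D/N^2$ to $\bar\Delta$. Rounding $g_j$ adds at most $2/N^2$ to $\|e\|$. All these errors are absorbed in (4) and (5). ∎

## B Computing Parities with the Huber Loss

Fix an even integer $q\ge2$, and define
$$n=2^q,\qquad\tau=\frac1{60q^{3/2}\sqrt T}.$$
Let $\rho>0$ satisfy
$$\lambda\rho\le\tau\le H\rho,\tag{11}$$
and put $h=H\rho\tau$ and $H'=\min(H,16/(\rho\tau))$.

**Lemma 8** *There are $\alpha,\varepsilon>0$, labels $y_j$ and weights $b_j\in[-\frac12,\frac12]$, for $j=-1,\dots,q$, with the following properties, where $\sigma=\alpha\rho$.*

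1. *$\alpha\le1/(2q)$, $\ \alpha\min(1,H\sigma q)\le\tau$, and $|y_j|\le\max(\rho,2/H)$.*
2. *$\min(1,\sqrt h)/(32q^2)\le\varepsilon\le1/(2q)$. If $h\ge4$, then $\varepsilon\ge1/(4q)$.*
3. *For $m=0,\dots,q$,*
$$\frac1{q+2}\sum_jb_j\,\ell_H'(\sigma m-y_j)=\varepsilon(-1)^m.\tag{12}$$
4. *At each point $r=\sigma m-y_j$ and for every real $t$,*
$$\ell_H(r+t)\le\ell_H(r)+\ell_H'(r)t+H't^2/2.$$

**Proof** *Case $h\ge4$.* Take $\alpha=\tau$, so that $\sigma\ge4/H$. Let $y_j=\sigma(j+\frac12)$. Let $b_j=(-1)^{j+1}/2$ for $j<q$, and $b_q=0$.

Then $\ell_H'(\sigma m-y_j)$ equals $1$ for $j<m$ and $-1$ for $j\ge m$. The $b_j$ sum to $1/2$. Those with $j<m$ sum to $1/2$ if $m$ is even and to $0$ if $m$ is odd. This gives (12) with $\varepsilon=1/(2(q+2))$.

The loss is affine within distance $\sigma/4$ of each point $r$. The remainder in property 4 is therefore at most $2|t|\,\mathbf 1\{|t|>\sigma/4\}\le8t^2/\sigma$. It is also at most $Ht^2/2$.

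*Case $h<4$.* Take $\alpha=\tau/(2q\sqrt h)$. By (11), $\tau\le\sqrt h$, so $\alpha\le1/(2q)$. Also $H\sigma=\sqrt h/(2q)\le1/q$, and $\alpha H\sigma q=\tau/(4q)$. Let $y_j=1/H+\sigma j$. Since $H\sigma(q+1)\le2$,
$$\ell_H'(\sigma m-y_j)=-1+H\sigma\max(m-j,0).$$
Choose
$$(8b_{-1},8b_0,8b_1,\dots,8b_{q-1},8b_q)=(1,-3,4,-4,\dots,4,-2),$$
where $8b_j=4(-1)^{j+1}$ for $1\le j<q$. These numbers sum to zero. The function $m\mapsto\sum_j8b_j\max(m-j,0)$ equals 1 at $m=0$ and has increments $-2,2,-2,\dots$. This gives (12) with
$$\varepsilon=\frac{H\sigma}{8(q+2)}=\frac{\sqrt h}{16q(q+2)}.$$
Here $H'=H$, so property 4 is smoothness.

In both cases the remaining inequalities are immediate from the formulas. ∎

## C A Family of Hard Distributions

Let $d=q+d'$ with $d'\ge q$, and write $w=(w^{(1)},w^{(2)})\in\mathbb R^q\times\mathbb R^{d'}$. Put $p=1/400$.

A **table** $Z$ consists of vectors $z_a\in\{\pm1/\sqrt{d'}\}^{d'}$, one for each $a\in\{0,1\}^q$. A **key** is a vector $u\in\{0,1\}^q$. Its **answer** is
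$$A_u=\frac1{\sqrt n}\sum_a(-1)^{a\cdot u}z_a.$$
If $Z$ is uniformly random, then direct computation gives
$$\mathbf E\|A_u\|^2=1,\qquad\mathbf E\|A_u\|^4\le3,\qquad\mathbf E(A_u\cdot z_a)^2\le\frac1n+\frac1{d'}.\tag{13}$$
By Hölder's inequality, $\mathbf E\|A_u\|\ge1/\sqrt3$.

With $a$ and $j$ uniform, define the vectors
$$f(u)=p\alpha\,\mathbf E_{a,j}\big[\ell_H'(\sigma\,a\cdot u-y_j)\,a\big],\qquad\theta(u)=-3q\big(\lambda\rho u+f(u)\big).\tag{14}$$
Neither depends on $Z$. By (11) and property 1 of Lemma 8, every coordinate satisfies
$$|\theta_i(0)|\le\frac12,\qquad|\theta_i(u)-\theta_i(0)|\le3q\big(\lambda\rho+p\alpha\min(2,H\sigma q)\big)\le6q\tau=\frac1{10\sqrt{qT}}.\tag{15}$$

Let $\mathbf e_i$ denote a standard basis vector. The distribution $P_{Z,u}$ produces an example as follows.

- With probability $1/3$ it is a **key example**. Draw $i\in\{1,\dots,q\}$ uniformly and a sign with mean $\theta_i(u)$. Set $x=(\pm\mathbf e_i,0)$ and $y=-2\rho-1/H$.
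- With probability $p$ it is a **table example**. Draw $a$ and $j$ uniformly. Set $x=(\alpha a,b_jz_a)$ and $y=y_j$.
- In the bounded problem only, with probability $1/3$, draw $i\in\{1,\dots,d'\}$ uniformly. Set $x=(0,\mathbf e_i)$ and $y=0$.
- Otherwise $x=0$ and $y=0$.

Every feature vector has norm at most 1. The cost has the form
$$c(w)=\Phi(w)+\mu\sum_{i=1}^{d'}\psi\big(w^{(2)}_i\big).$$
The convex function $\Phi$ collects the key examples, the table examples and $\frac\lambda2\|w^{(1)}\|^2$. In the regularized problem, $\mu=\lambda$ and $\psi(t)=t^2/2$. In the bounded problem, $\mu=1/(3d')$ and $\psi=\ell_1$. Define
$$\gamma=\frac{p\varepsilon}{\mu\sqrt n},\qquad w^\circ=(\rho u,-\gamma A_u).$$

From any $w$ we read off an estimate $\hat A(w)=-w^{(2)}/\gamma$ of the answer. In the bounded problem we first clip each coordinate of $w^{(2)}$ to $[-1,1]$.

**Lemma 9** *In the bounded problem, assume $\|w^\circ\|\le1$. Then in both problems, for every $w\in\mathbb R^d$,*
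$$\Delta(w)\ge\frac{\mu\gamma^2}2\|\hat A(w)-A_u\|^2-R_u,\qquad R_u=\frac{pH'\gamma^2}{8n}\sum_a(A_u\cdot z_a)^2.\tag{16}$$

**Proof** Let $w^\dagger=(\rho u,0)$. At $w^\dagger$, every key example has residual greater than $1/H$, so its loss has derivative 1. The key examples therefore contribute $(\theta(u)/(3q),0)$ to the gradient. By (12), the table examples contribute $(f(u),\mu\gamma A_u)$. By (14),
$$\nabla\Phi(w^\dagger)=(0,\mu\gamma A_u).$$
Convexity gives
$$\Phi(w)\ge\Phi(w^\dagger)+\mu\gamma A_u\cdot w^{(2)}.$$
Only the table examples change $\Phi$ between $w^\dagger$ and $w^\circ$. Property 4 of Lemma 8 gives
$$\Phi(w^\circ)\le\Phi(w^\dagger)-\mu\gamma^2\|A_u\|^2+R_u.$$

We have $c(w^*)\le c(w^\circ)$ in both problems. Writing $t_i=w^{(2)}_i$ and $\beta_i=\gamma(A_u)_i$, we obtain
$$\Delta(w)\ge\mu\sum_i\Big(\psi(t_i)+\beta_it_i+\frac{\beta_i^2}2\Big)-R_u.$$
Where $\psi$ is quadratic, the summand is $(t_i+\beta_i)^2/2$. In the bounded problem $|\beta_i|\le1$. For $t_i>1$ the summand then equals
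$$\frac{(1+\beta_i)^2}2+(1+\beta_i)(t_i-1)\ge\frac{(1+\beta_i)^2}2.$$
The case $t_i<-1$ is symmetric. ∎

## D Simulating a Protocol on Every Key

**Lemma 10** *Let $Q_0$ and $Q$ be distributions on a finite set with $|dQ/dQ_0-1|\le1/(5\sqrt{qT})$. Draw $4q$ independent tuples from $Q_0^T$. There is a randomized rule for selecting one of them so that its law is within $2\cdot4^{-q}$ of $Q^T$ in total variation.*

**Proof** Let $\zeta=dQ/dQ_0-1$. The likelihood ratio of a tuple is $W=\prod_t(1+\zeta_t)\le\exp(\sum_t\zeta_t)$. Under $Q^T$, the sum has mean $T\,\mathbf E_{Q_0}\zeta^2\le1/(25q)$. Hoeffding's inequality, with deviation $1/2$, gives
$$Q^T(W>2)\le e^{-25q/8}\le4^{-q}.$$

Accept each tuple independently with probability $\min(1,W/2)$. Select the first accepted tuple, or the first tuple if none is accepted.

A given value $\omega$ is drawn and accepted with probability $\min(Q_0^T(\omega),Q^T(\omega)/2)$. The acceptance probability therefore lies in $[1/3,1/2]$. Conditional on acceptance, every $\omega$ with $W(\omega)\le2$ has probability at least $Q^T(\omega)$. So the conditional law is within $4^{-q}$ of $Q^T$. The probability that no tuple is accepted is at most $(2/3)^{4q}\le4^{-q}$. ∎

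**Lemma 11** *Assume $n\ge1200qM$. Let $Z$ and $u$ be uniform and independent. Let $\hat A\in\mathbb R^{d'}$ be the output of any one-round protocol with $sd$-bit messages, run on $P_{Z,u}$. Then*
$$\mathbf E\min\big(\|\hat A-A_u\|,\|A_u\|\big)\ge\frac1{10}.\tag{17}$$

**Proof** Let $v=\hat A/\|\hat A\|$, with $v=0$ if $\hat A=0$. Then
$$v\cdot A_u\ge\|A_u\|-2\min\big(\|\hat A-A_u\|,\|A_u\|\big).$$
If (17) fails, it follows that
$$\mathbf E[v\cdot A_u]\ge\frac1{\sqrt3}-\frac15>\frac13.\tag{18}$$
We contradict this by running the protocol for all keys from one short record.

*The simulation.* Call the type of an example, together with its random indices and sign, its **description**. An example is a function of its description and of $Z$. The law $Q_u$ of a description does not depend on $Z$. By (15), the pair $Q_0,Q_u$ satisfies the hypothesis of Lemma 10.

For each machine, draw $4q$ tuples of descriptions from $Q_0^T$. For every key $u$, use Lemma 10 to select one of these tuples, independently across machines. For the reducer, draw the types and indices of $n_0$ examples once. Then, for every $u$, draw the signs of its key examples according to $\theta(u)$.

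Let $\Omega$ contain all these choices and the random bits of the protocol. It is independent of $Z$. Let $\tilde v_u$ be the normalized output of the protocol on the examples chosen for $u$.

For fixed $Z$ and $u$, the simulated inputs are within $2k/n^2\le10^{-3}$ of the true inputs in total variation, because $k\le M$. Since $\mathbf E\|A_u\|\le1$, inequality (18) implies
$$\frac1n\,\mathbf E\sum_u\tilde v_u\cdot A_u>\frac3{10}.\tag{19}$$

*The count.* Fix $\Omega$. The whole family $(\tilde v_u)_u$ is determined by two things: the $4qk$ messages that the machines would send on their tuples, and the at most $n_0$ table vectors that occur in the reducer's examples. As $Z$ varies, the family therefore takes at most $2^I$ values, where
$$I=4qksd+n_0d'\le8qMd'.$$

The matrix $(n^{-1/2}(-1)^{a\cdot u})_{a,u}$ is orthogonal. For a fixed family of vectors of norm at most 1, the sum $\sum_u\tilde v_u\cdot A_u$ is therefore a linear form in independent uniform signs, with squared coefficients summing to at most $n/d'$. The expected maximum of $2^I$ such forms is at most $\sqrt{2(n/d')I\ln2}$.

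The left side of (19) is thus at most
$$\sqrt{\frac{2I\ln2}{nd'}}\le\sqrt{\frac{12qM}n}\le\frac1{10},$$
a contradiction. ∎

## E Putting the Pieces Together

**Theorem 12** *Assume (11), $d'\ge q$, $n\ge1200qM$ and $\min(n,d')\ge H'/(3\mu)$. In the bounded problem, assume also that $\rho\sqrt q\le1/2$ and $\gamma\le1/200$. Then for every one-round protocol with $sd$-bit messages, some $P_{Z,u}$ has*
$$\mathbf E\Delta(\hat w)\ge\frac{\mu\gamma^2}{500}=\frac{p^2\varepsilon^2}{500\,\mu n}.\tag{20}$$

**Proof** Take $Z$ and $u$ uniform, and let $\mathcal G$ be the event $\|A_u\|\le100$. In the bounded problem, $\|w^\circ\|\le1$ on $\mathcal G$. So Lemma 9 applies on $\mathcal G$ in both problems.

By (13), $\mathbf E[\|A_u\|\mathbf 1_{\mathcal G^c}]\le1/100$. Lemma 11 and Jensen's inequality give
$$\mathbf E\big[\|\hat A(\hat w)-A_u\|^2\,\mathbf 1_{\mathcal G}\big]\ge(0.09)^2\ge\frac1{125}.$$
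By (13) and the assumption on $\min(n,d')$, we have $\mathbf ER_u\le\frac34p\mu\gamma^2$. Hence
$$\mathbf E[\Delta(\hat w)\mathbf 1_{\mathcal G}]\ge\mu\gamma^2\Big(\frac1{250}-\frac3{1600}\Big)\ge\frac{\mu\gamma^2}{500}.$$
Some pair $(Z,u)\in\mathcal G$ therefore satisfies (20). ∎

The terms in $N$ come from the usual two-point argument.

**Lemma 13** *With the Huber loss, in any dimension, every estimator based on $N$ examples has worst-case expected excess cost at least $c_0/(\lambda N)$ in the regularized problem and $c_0/\sqrt N$ in the bounded problem.*

**Proof** Let $\vartheta=1/(4\sqrt N)$. Take $x=\pm\mathbf e_1$, where the sign has mean $\vartheta$ under one distribution and $-\vartheta$ under the other.

In the regularized problem, let $y=-1/\lambda-1/H$. On $\mathcal W$ the cost is a constant plus $\pm\vartheta w_1+\lambda\|w\|^2/2$, where $w_1$ is the first coordinate.

In the bounded problem, let $y=-2$, and replace the example by $(\sqrt\vartheta\,\mathbf e_1,0)$ with probability $1/2$. On $\mathcal W$ the cost is a constant plus $\pm\vartheta w_1/2+\vartheta w_1^2/4$.

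In both problems $\mathcal W$ contains a global minimizer, so $\Delta\ge0$. By convexity, an output whose first coordinate does not have the minimizer's sign has excess cost at least $\vartheta^2/(2\lambda)$ or $\vartheta/4$, respectively. By Pinsker's inequality, the two laws of $N$ examples are within $1/2$ in total variation. Under one of them the sign is wrong with probability at least $1/4$. ∎

We use the following observation to choose $q$. Fix $b\in\{3,6\}$ and a large constant $C_1$. For $K\ge1$, the least even $q\ge2$ with $2^q\ge C_1q^bK$ satisfies
$$q\le C\ln(2K),\qquad n\le4C_1q^bK.\tag{21}$$

**Proof of Theorem 4** Take $\rho=\tau/\lambda$, which satisfies (11) because $H\ge\lambda$. Then $h=\kappa\tau^2$, and
$$\frac{H'}\lambda=\min\Big(\kappa,\frac{16}{\tau^2}\Big)\le Cq^3\min(\kappa,T),\qquad\varepsilon^2\ge\frac{c_0}{q^7}\min\Big(1,\frac\kappa T\Big).$$
Choose $q$ as in (21), with $b=3$ and $K=M+\min(\kappa,T)$. Then $q\le C\Gamma$. For $d\ge C\Gamma^3\min(\kappa,T)$, all hypotheses of Theorem 12 hold. It gives
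$$\mathbf E\Delta(\hat w)\ge\frac{c_0\min(1,\kappa/T)}{\lambda q^{10}\big(M+\min(\kappa,T)\big)}=\frac{c_0}{\lambda q^{10}\big(T+M\max(1,T/\kappa)\big)}.$$
Taking the larger of this bound and that of Lemma 13 proves (6). All labels used have magnitude at most $2/\lambda$. ∎

**Proof of Theorem 5** Take $\rho=1/(2\sqrt q)$, which satisfies (11) with $\lambda=0$ and $H=1$. Then $h=1/(120q^2\sqrt T)$, so $\varepsilon\ge c_0q^{-3}T^{-1/4}$. Choose $q$ as in (21), with $b=6$ and $K=M+\sqrt T$, and set
$$d'=\Big\lfloor\frac{\sqrt n}{2\varepsilon}\Big\rfloor.$$

Since $\varepsilon\le1/(2q)$, we have $d'\ge q$. For large $C_1$ we have $\sqrt n\ge1/(2\varepsilon)$, so $d'\le n$. Also $H'/(3\mu)\le d'$. Finally, $\gamma=3d'p\varepsilon/\sqrt n$ lies between $3p/4$ and $3p/2<1/200$. Theorem 12 gives
$$\mathbf E\Delta(\hat w)\ge\frac{c_0}{d'},\qquad\text{where}\quad d'\le Cq^6\sqrt{T+M\sqrt T}.$$
Together with Lemma 13, this proves (7) and the bound on $d$. All labels used have magnitude at most 2. ∎

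## F Application to Support Vector Machines

**Proof of Theorem 6** First consider the regularized problem with the absolute loss and parameter $\lambda_0=80\lambda$. Take $\rho=\min(\tau/\lambda_0,1/2)$. All labels of $P_{Z,u}$ then lie in $[-1,1]$. Since $h=\infty$, we have $\varepsilon\ge1/(4q)$. Moreover,
$$\frac{H'}{\lambda_0}=\frac{16}{\lambda_0\rho\tau}\le Cq^3\Big(T+\frac{\sqrt T}\lambda\Big).$$
Choose $q$ as in (21), with $b=3$ and $K=M+T+\sqrt T/\lambda$. For large $d$, Theorem 12 gives the lower bound $c_0/(\lambda q^5K)$. Increasing $C_1$ makes this hold for messages of $2sd$ bits as well.

We now reduce this problem to the hinge loss in dimension $d+1$. Each party independently replaces each of its examples $(x,y)$ by an example with label $+1$ and feature vector
$$\Big(\frac14,0\Big),\quad\Big(-\frac14,0\Big),\quad\Big(\frac{1+y}4,-\frac x2\Big)\quad\text{or}\quad\Big(\frac{1-y}4,\frac x2\Big),$$
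with probabilities $0.6$, $0.3$, $0.05$ and $0.05$. All four vectors have norm at most 1.

Let $\tilde c(t,w)$ be the resulting hinge cost with regularization $\lambda$, where $t$ is the new coordinate. Fix $w$. The right derivative in $t$ at $t=4$ is at least $4\lambda+0.075-0.025>0$. The left derivative is at most $4\lambda+0.075-0.15<0$. Hence $\tilde c(t,w)\ge\tilde c(4,w)$ for all $t$. Furthermore,
$$\tilde c(4,w)=\text{const}+\frac1{20}\left(\frac{\lambda_0}2\Big\|\frac w2\Big\|^2+\mathbf E\Big|\frac w2\cdot x-y\Big|\right).$$

An output $(t,w)$ with excess hinge cost $\delta$ therefore yields the output $w/2$ with excess cost at most $20\delta$ for the absolute loss. The messages have $s(d+1)\le2sd$ bits, so the lower bound above applies and gives (8). ∎
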